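# Minimax Estimation of Spectral Risk Measures under Truncation and Censoring Driven by a Hidden Reversible Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses, deductibles and policy limits may all respond to the same unobserved conditions. Truncation and censoring are then informative, and the product limit estimator is in general inconsistent. We determine how accurately a spectral risk measure can still be estimated from $n$ records and their order. The hidden environment is a reversible Markov chain on an arbitrary unknown state space, with uniformly summable covariances and spectrum in $[\lambda,1]$, where $0<\lambda<1$. Given the environment, loss, deductible and limit are independent with unknown laws. Suppose that the loss is capped at a level above all deductibles. Suppose also that, below the cap, the conditional hazards have an integrable envelope and the conditional probability of being at risk is at least $c$. If the bounds on the covariances and the envelope are not too small, the minimax mean absolute error of every spectral risk measure that is not constant on this class is
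$$n^{-\gamma+o(1)},\qquad \gamma=\frac2\pi\arctan\sqrt{\frac{c\lambda}{1-\lambda+c\lambda}} .$$
An explicit estimator attains this rate without estimating the hidden states. Censoring alone, or truncation alone, already forces it. For uncapped losses, with a bounded spectrum, bounded deductibles that vanish with positive probability, and exponential or Pareto envelopes for the tail and hazards, we obtain the minimax rate up to a power of $\log\log n$. It is a power of $1/\log n$.

## 1 Introduction

An insurer sees its losses only through the terms of its policies. Write $X$ for a loss, $T$ for the deductible and $S$ for the policy limit.

**Right censoring:** Only $Y=X\wedge S$ and $\delta=I(X\le S)$ are available.

**Left truncation:** The claim leaves the record $(Y,T,\delta)$ if $T\le Y$, and leaves no trace otherwise.

Premiums and capital requirements must be computed from such left truncated and right censored (LTRC) records. A standard family of premium principles is that of Acerbi (2002).

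**Definition 1.** Let $X\ge0$ have distribution function $F$, write $\bar F=1-F$, and let $\phi$ be an admissible risk spectrum (see Appendix A). The spectral risk measure (SRM) of $X$ is
$$M_\phi=\int_0^1\phi(u)F^{-1}(u)\,du=\int_0^\infty g(\bar F(t))\,dt,\qquad g(u)=\int_{1-u}^1\phi .\tag{1}$$
The SRM of the capped loss $X\wedge b$ is $M_\phi^b=\int_0^b g(\bar F(t))\,dt$.

Expected shortfall and the exponential SRM are examples. For $\phi\equiv1$, $M_\phi^b$ is the restricted mean of survival analysis.

Biswas and Sen (2024) insert the product limit (PL) estimator of Tsai et al. (1987) into (1). Their theory concerns independent records with $X$, $T$ and $S$ independent. They also simulate a dependent design from Liang et al. (2015), in which a serially dependent covariate, unused by their estimator, drives both the loss and the limit. Such a common driver makes the censoring informative, and the PL estimator then converges in general to the wrong distribution (Section 4). This raises the question of how well any method can do.

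For independent records, dependent censoring cannot be told apart from independent censoring (Tsiatis 1975). The known remedies require further information:

- a known copula (Zheng and Klein 1995);
- regressors in a structural model, or repeated spells known to share a frailty (Heckman and Honoré 1989; Abbring and van den Berg 2003);
- measured proxies of the hidden factor (Ying 2024, and arXiv:2512.21283 for truncation).

Serial dependence is also information. Hidden Markov models with finitely many states and a full rank transition matrix are nonparametrically identifiable (Gassiat et al. 2016; Alexandrovich et al. 2016), so identifiability of $F$ is to be expected. The available rates fix the number of states and deteriorate as the states become hard to distinguish (De Castro et al. 2016; Abraham et al. 2023). On general state spaces, Gassiat et al. (2020) prove consistency for translation models. We know of no uniform rate for $F$ when the number of states and their separation are unrestricted.

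This paper finds the exact minimax exponent in that setting for capped losses (Theorem 2), and the logarithmic rate for uncapped losses under tail conditions (Theorem 3). We assume that the environment is reversible, weakly dependent, and has spectrum bounded below by $\lambda>0$. The conditional laws need only a positivity condition, bounded deductibles and an envelope for the hazards. The spectral assumption covers many regime switching models. It does not cover the Gaussian autoregression of the simulation mentioned above, whose eigenvalues accumulate at zero.

The main observation is that the claims at risk at a given level carry their own reversible hidden chain, whose spectrum lies in an explicit interval. Every division by a hidden risk set probability becomes an analytic continuation from that interval to the origin. We show that the unboundedly many continuations in the PL formula cost the same exponent as a single one.

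The tools are classical. We use the thinning operators of Neveu (1972), the series form of the product integral (Gill and Johansen 1990), the sparse tensor products of Smolyak (1963), and harmonic measure (Ahlfors 1973). Analytic continuation was used to find minimax exponents in population recovery by Polyanskiy et al. (2017).

Section 2 describes the model and the estimator. Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2 Proposed estimator

Let $(Z_j)$ be a stationary Markov chain on a standard Borel space, with marginal law $\mu$ and transition operator $P$. Claim $j$ has a loss $X\in(0,\infty)$, a deductible $T\in[0,\infty)$ and a limit $S\in(0,\infty]$. Given the chain, all these variables are independent, and those of claim $j$ have distribution functions $F_z$, $G_z$, $L_z$ with $z=Z_j$. We assume that $F_z$ and $L_z$ have jointly measurable hazard rates $h^1_y(z)$ and $h^0_y(z)$. The loss distribution in (1) is $F=\int F_z\,\mu(dz)$.

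Put $\bar W_z=\bar F_z\bar L_z$ and
$$C_y(z)=\Pr(T\le y\le Y\mid z)=G_z(y)\bar W_z(y),\qquad \alpha(z)=\Pr(T\le Y\mid z),\qquad \bar\alpha=\int\alpha\,d\mu .$$
A claim is *at risk at $y$* if $T\le y\le Y$. Such a claim is always recorded.

The data are $n$ consecutive records $V_i=(Y_i,T_i,\delta_i)$. The first claim is conditioned to be recorded, which makes the records stationary. Neither the states nor the numbers of lost claims are observed. The state space, $P$, $F_z$, $G_z$ and $L_z$ are all unknown.

Suppose that $T\le b$ and $\bar W_z(b)>0$. For $t,v\in[0,b]$ and $\nu\in\{0,1\}$ let
$$w_{t,v}(y,\nu)=I(y\le v)-\nu I(y\le t).$$
Then $|w|\le1$, $w$ vanishes for $y>b$, and
$$\bar F_z(t)/\bar W_z(v)=\exp\int_0^b\sum_\nu w_{t,v}(y,\nu)h_y^\nu(z)\,dy.$$
The state and deductible $(Z,T)$ of a record have joint law $\bar\alpha^{-1}\bar W_z(v)G_z(dv)\mu(dz)$. Hence $A(t)=\bar F(t)/\bar\alpha$ satisfies
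$$A(t)=E\frac{\bar F_Z(t)}{\bar W_Z(T)}
=1+\sum_{m\ge1}\ \sum_{\nu\in\{0,1\}^m}\ \int_{0<y_1<\dots<y_m<b}E\prod_{j=1}^m w_{t,T}(y_j,\nu_j)h^{\nu_j}_{y_j}(Z)\,dy ,\tag{2}$$
and $\bar F(t)=A(t)/A(0)$.

Each term of (2) is a product of hazards in one hidden state. Different records supply hazards in different states, so we use signed weights to undo the transitions between them.

For $0<s<1$ put
$$\ell_s=\tan^2\frac{\pi s}4,\qquad \Omega_s(x)=\frac4\pi\arctan\sqrt{\frac{\ell_s-x}{1-\ell_sx}} .$$
Choose $s$, together with $\tau>0$, $r\in(0,1)$ and integers $1\le J\le D\le n/2$. Define
$$q_k(x)=\frac{\cosh(k\tau\Omega_s(x))}{\cosh(k\tau s)}\quad(k\ge0),\qquad u_k=q_{k-1}-q_k\quad(k\ge1).$$
By Lemma 2, each $u_k$ is analytic in the unit disc and vanishes at $0$. Write $|k|=k_1+\dots+k_m$. The weights $a_m$ are the Taylor coefficients in
$$\sum_{k_1,\dots,k_m\ge1,\ |k|\le J}\ \prod_{j=1}^m u_{k_j}(rx_j)=\sum_{R_1,\dots,R_m\ge0}a_m(R_1,\dots,R_m)\prod_{j=1}^m x_j^{R_j+1}.\tag{3}$$

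For record indices $i_0<i_1<\dots<i_m$, define the local risk counts
$$R_j=\#\{l:\ i_{j-1}<l<i_j,\ T_l\le Y_{i_j}\le Y_l\},$$
and let
$$\zeta_i(t)=1+\sum_{m=1}^J\ \sum_{i=i_0<i_1<\dots<i_m\le i+D}I(Y_{i_1}<\dots<Y_{i_m})\,a_m(R_1,\dots,R_m)\prod_{j=1}^m w_{t,T_i}(Y_{i_j},\delta_{i_j}).$$
Put $\widehat A(t)=(n-D)^{-1}\sum_{i=1}^{n-D}\zeta_i(t)$. Let $1-\widehat F(t)$ be the point of $[0,1]$ nearest to $\widehat A(t)/\max\{\widehat A(0),1\}$. The proposed estimator is
$$\widehat M=\int_0^b g(1-\widehat F(t))\,dt.\tag{4}$$

## 3 Accuracy of the estimator

### 3.1 A finite sample bound

Fix $\lambda,c\in(0,1)$ and $b,K>0$.

*Assumption 1:* The chain is reversible and the spectrum of $P$ on $L^2(\mu)$ lies in $[\lambda,1]$.

*Assumption 2:* $\sum_{j\ge1}\operatorname{Cov}(f(Z_0),f(Z_j))\le K$ for every measurable $f$ with $|f|\le1$.

*Assumption 3:* $T\le b$ almost surely. For all $z$ and $y\in[0,b]$, $C_y(z)\ge c$ and $h_y^0(z)+h_y^1(z)\le\bar h(y)$, where $H=\int_0^b\bar h<\infty$.

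Assumption 2 holds if the strong mixing coefficients of the chain sum to at most $K/4$. Set
$$\ell=\frac{c\lambda}{1-\lambda+c\lambda},\qquad \gamma=\frac2\pi\arctan\sqrt\ell .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $s\tau\ge1$ and $\ell_s\le r\ell$. Put $c_r=c(1-r)$, $B=4^Je^{(1-s)\tau J}$ and*
$$\Delta=\frac1c\exp\{-(s\tau-1)J+5He^{s\tau}\}+B\Big(\frac8{c_r}\Big)^Je^{-c_rD/2}+4B\Big(\frac{eD}J\Big)^J\sqrt{\frac{D+K/c}{n}} .$$
*Then $\sup_{0\le t\le b}E|\widehat F(t)-F(t)|\le2\Delta$, and $E|\widehat M-M^b_\phi|\le2b\Delta/c$ for every admissible $\phi$.*

**Proof:** See Appendix C.

### 3.2 The minimax exponent

Let $\mathcal P=\mathcal P(\lambda,c,b,K)$ be the class of all models satisfying Assumptions 1–3 with $H\le K$. For large $n$ take
$$\tau=\tfrac12\log\log n,\qquad J=\Big\lceil\frac{\log n}{\log\log n}\Big\rceil,\qquad r=1-\frac1\tau,\qquad D=\lceil\tau^2\log n\rceil.\tag{5}$$

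**Theorem 2.** *Let $K\ge\max\{3/c,\ 6/(1-\lambda)\}$. Let $\phi$ be admissible, with $\phi(u_0)>0$ for some $u_0\in(0,1-c)$. Then*
$$\inf_{\widetilde M}\ \sup_{\mathcal P}E|\widetilde M-M_\phi^b|=n^{-\gamma+o(1)},$$
*where the infimum is over all estimators based on $V_1,\dots,V_n$. The estimator (4), with (5) and $\ell_s=r\ell$, attains this rate.*

*The rate is the same on the subclass without truncation ($T\equiv0$) and on the subclass without censoring ($S\equiv\infty$). These statements also hold for the target $F(b)$ and the estimator $\widehat F(b)$.*

**Proof:** See Appendix C.

**Remark 1.** The condition on $\phi$ excludes only a trivial case. If it fails, then $M^b_\phi=b$ throughout $\mathcal P$.

**Remark 2.** The number $2\gamma$ is the probability that planar Brownian motion started at $0$ reaches the unit circle before it meets the segment $[\ell,1]$. As $\lambda$ increases from $0$ to $1$, $\gamma$ increases from $0$ to $1/2$. The theorem thus interpolates between Tsiatis's impossibility result and the classical rate. Root-$n$ estimation is never possible uniformly over $\mathcal P$.

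The constants of the class need not be known.

**Corollary 1.** *For each integer $N\ge2$ there is an estimator $\widetilde M$, depending only on $N$, $b$, $\phi$ and the data, such that for all $\lambda$, $c$ and $K$,*
$$\sup_{\mathcal P(\lambda,c,b,K)}\Pr\big(|\widetilde M-M_\phi^b|>2n^{-\gamma+1/N}\big)\to0 .$$

**Proof:** See Appendix C.

### 3.3 Uncapped losses

Fix $0\le\xi<1$ and $\kappa>1$. Let $Q(t)=(1+\xi t)^{-1/\xi}$, with $Q(t)=e^{-t}$ when $\xi=0$.

*Assumption 4:* $T\le K$ almost surely, and $\bar F\le KQ$. For all $z$ and $y\ge0$, $G_z(0)\ge1/K$ and $h^0_y(z)+h^1_y(z)\le\kappa/(1+\xi y)$.

Let $\mathcal P_\infty$ be the class of all models satisfying Assumptions 1, 2 and 4.

**Theorem 3.** *Let $K\ge6/(1-\lambda)$, and let $\phi$ be admissible and bounded. There are constants $K_1,K_2>0$ such that, for all large $n$,*
$$K_1\Big(\frac1{\log n}\Big)^{2(1-\xi)/\kappa}\le\ \inf_{\widetilde M}\ \sup_{\mathcal P_\infty}E|\widetilde M-M_\phi|\ \le K_2\Big(\frac{\log\log n}{\log n}\Big)^{2(1-\xi)/\kappa}.$$
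*The upper bound is attained by (4) with a cap $b$ that grows with $n$.*

**Proof:** See Appendix C.

**Remark 3.** A sample of size $n$ reaches levels where the probability of being at risk is about $1/n$. Here $\gamma$ is of order $\sqrt c$ for small $c$, so uniform recovery stops near $c=(\log n)^{-2}$. In this sense the effective sample size for the tail is $(\log n)^2$.

## 4 Examples

### 4.1 Environments

The classical model with independent truncation and censoring has a single state. It satisfies Assumptions 1 and 2 for every $\lambda$.

Suppose instead that the environment is kept with probability $\rho\in(0,1)$ and is otherwise redrawn from an arbitrary law $\mu$, as in Jacobs and Lewis (1978). Then the two assumptions hold with $\lambda=\rho$ and $K=\rho/(1-\rho)$.

Assumption 1 also holds for every reversible chain that stays in each state with probability at least $(1+\lambda)/2$. Assumption 2 follows from a spectral gap.

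**Table 1.** The exponent $\gamma$.

| | $\lambda=0.1$ | $\lambda=0.5$ | $\lambda=0.9$ | $\lambda=0.99$ |
|---|---|---|---|---|
| $c=0.05$ | 0.047 | 0.137 | 0.324 | 0.471 |
| $c=0.2$ | 0.093 | 0.247 | 0.430 | 0.492 |
| $c=0.5$ | 0.144 | 0.333 | 0.468 | 0.497 |

### 4.2 Failure of the PL estimator

Take an ergodic chain with two equally likely states $z\in\{1,2\}$. Let $T=0$, and let $X$ and $S$ be exponential with rate $z$. By the ergodic theorem, the PL estimator converges to the distribution with hazard
$$\frac{\int h_y^1C_y\,d\mu}{\int C_y\,d\mu}=1+\frac1{1+e^{2y}} .$$
The hazard of $F$ is $1+1/(1+e^y)$, which is larger for every $y>0$. The PL estimator therefore overstates the restricted mean and every capped exponential SRM in the limit.

## 5 Concluding remarks

Under Assumptions 1–3, the order of the claims suffices to correct informative truncation and censoring at a polynomial rate. The exponent depends only on the persistence $\lambda$ and the lower bound $c$ on the probability of being at risk. It does not depend on the number of hidden states, on their separation, or on the choice of nontrivial spectrum. For uncapped losses under Assumption 4, the rate is logarithmic.

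These are worst case rates, and faster rates may hold at particular models. We have not determined the factor $n^{o(1)}$ or a limit distribution. The tuning is asymptotic, and we make no claim about small samples. Nonreversible environments and the Gaussian autoregression are not covered.

## Appendix A Some definitions

**Definition 2.** A function $\phi$ on $(0,1)$ is an admissible risk spectrum if it is nonnegative, nondecreasing and has integral one.

The function $g$ in (1) is then concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. Since $g(u)/u$ is nonincreasing,
$$|g(u')-g(u)|\le|u'-u|/u,\qquad u\in(0,1],\ u'\in[0,1].\tag{6}$$

**Definition 3.** The chain is reversible if $P$ is self-adjoint on $L^2(\mu)$.

In products of operators, functions of $z$ act by multiplication.

We use Le Cam's two point bound in the following form. If the data laws of two models are within total variation distance $1/2$, and their targets are $M_+$ and $M_-$, then every estimator has mean absolute error at least $|M_+-M_-|/4$ under one of them. To see this, integrate the triangle inequality against the minimum of the two laws.

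## Appendix B Some lemmas used in the proofs

Keep each time point of the chain independently with probability $p(Z_j)$. The states at the retained times form a Markov chain with operator
$$P[p]=\sum_{i\ge0}\{P(1-p)\}^iPp .$$

**Lemma 1.** *Let Assumption 1 hold and $c\le p\le1$. Then $P[p]$ is self-adjoint on $L^2(p\mu)$, with spectrum in $[\ell,1]$. For bounded $f$,*
$$\sum_{j\ge1}\langle f,P[p]^jf\rangle_{p\mu}\le\sum_{j\ge1}\langle pf,P^j(pf)\rangle_\mu .$$

**Proof:** Let $\mathcal L=P^{-1}-I$, so that $0\le\mathcal L\le(1-\lambda)/\lambda$ on $L^2(\mu)$. The series converges in norm, and
$$P[p]=\{I-P(1-p)\}^{-1}Pp=(I+p^{-1}\mathcal L)^{-1}.$$
The operator $p^{-1}\mathcal L$ is self-adjoint on $L^2(p\mu)$, with quadratic form $\langle f,\mathcal Lf\rangle_\mu$. Its spectrum therefore lies in $[0,(1-\lambda)/(c\lambda)]$, which gives the first claim.

For $0<\theta<1$ we have $\sum_{j\ge1}\theta^{j-1}P[p]^j=\{\mathcal L+(1-\theta)p\}^{-1}p$. Inversion reverses the order of positive operators, so
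$$\sum_{j\ge1}\theta^{j-1}\langle f,P[p]^jf\rangle_{p\mu}\le\langle pf,\{\mathcal L+(1-\theta)c\}^{-1}pf\rangle_\mu\le\sum_{j\ge1}\langle pf,P^j(pf)\rangle_\mu .$$
The last step uses the spectral theorem and $\{x^{-1}-1+(1-\theta)c\}^{-1}\le\sum_{j\ge1}x^j$ for $0<x\le1$. All terms are nonnegative, so we may let $\theta\uparrow1$. ∎

**Lemma 2.** *(a) The function $\Omega_s$ is analytic on the unit disc slit along $[\ell_s,1)$, with $\Omega_s(0)=s$ and $0<\operatorname{Re}\Omega_s<1$. Away from the point $1$, its real part extends continuously by $0$ to the slit and by $1$ to the circle.*

*(b) Each $u_k$ is analytic in the whole unit disc, is real on the real axis, and vanishes at $0$. Moreover*
$$|u_k|\le2e^{(1-s)\tau k}\ \text{ on the disc},\qquad |u_k|\le4e^{-s\tau(k-1)}\ \text{ on }[\ell_s,1),$$
*and $\sum_{k\ge1}u_k=1$ uniformly on $[\ell_s,1)$.*

**Proof:** The map $x\mapsto(\ell_s-x)/(1-\ell_sx)$ preserves the disc and sends the slit to $(-1,0]$. The principal square root then maps the slit disc onto the right half disc. The function $\arctan$ is odd and maps the unit disc onto the strip $|\operatorname{Re}|<\pi/4$. It sends the imaginary diameter to the imaginary axis and the right semicircle to the line $\operatorname{Re}=\pi/4$. This proves (a).

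The numerator of $q_k$ is an even analytic function of the square root, so $q_k$ is analytic in the whole disc. It is real on the real axis, $q_k(0)=1$ and $q_0\equiv1$. Since $|\cosh x|\le\cosh(\operatorname{Re}x)$, we have
$$|q_k|\le\frac{\cosh k\tau}{\cosh k\tau s}\le e^{(1-s)\tau k}\ \text{ on the disc},\qquad |q_k|\le2e^{-s\tau k}\ \text{ on the slit}.$$
The bounds in (b) follow, and the sum telescopes. ∎

**Lemma 3.** *Let $0<v_0<v_1$ and $0<\varepsilon<1$, and define $s$ by $\ell_s=v_0/v_1$. On the disc $|v|<v_1$ slit along $[v_0,v_1)$, put*
$$\chi(v)=\frac{v_0\,\varepsilon^{\Omega_s(v/v_1)}}{(\sqrt{v_0}+\sqrt{v_0-v})^4}.$$
*Then $\chi(0)=\varepsilon^s/(16v_0)$, and $\chi$ is increasing on $[0,v_0)$. There is a real signed measure $\sigma$ on $[v_0,v_1]$, of total variation at most $1/\pi$, such that*
$$\Big|\int f\,d\sigma-\sum\operatorname{Res}(f\chi)\Big|\le\varepsilon\max_{|v|=v_1}|f(v)|\tag{7}$$
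*for every rational $f$ without poles on the slit or the circle. The sum is over the poles inside the circle.*

**Proof:** The first two claims follow from the formula, since $\Omega_s$ decreases on $[0,\ell_s)$. Because $\operatorname{Re}\sqrt{v_0-v}\ge0$,
$$|\sqrt{v_0}+\sqrt{v_0-v}|^2\ge v_0+|v_0-v|\ge\max(v_0,|v|).$$
By Lemma 2(a), $\chi$ is therefore bounded, with $|\chi(v)|\le v_0/v^2$ on the slit and $|\chi|\le\varepsilon/v_1$ on the circle. Let
$$\sigma(dv)=\frac{\chi(v+i0)-\chi(v-i0)}{2\pi i}\,dv=\frac1\pi\operatorname{Im}\chi(v+i0)\,dv .$$
Its total variation is at most $\pi^{-1}\int_{v_0}^\infty v_0v^{-2}dv=1/\pi$.

Apply the residue theorem to $f\chi$ on the slit disc. The boundary point $v_1$ causes no difficulty, because $f\chi$ is bounded near it. The two sides of the slit contribute $\int f\,d\sigma$, and the circle contributes at most $\varepsilon\max|f|$ in modulus. ∎

Given a law $\mu$ and a function $x$ with $\lambda\le x$ and $\sup x<1$, the *holding chain* $(\mu,x)$ is defined as follows. In state $z$ it is held with probability $x(z)$. Otherwise it is redrawn from $\tilde\mu=(1-x)\mu/\Lambda$, where $\Lambda=\int(1-x)\,d\mu$.

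**Lemma 4.** *The holding chain has stationary law $\mu$ and satisfies Assumption 1. It satisfies Assumption 2 whenever $K\ge4\int(1-x)^{-1}d\mu$.*

**Proof:** The form $\langle f,Pf'\rangle_\mu=\int xff'\,d\mu+\Lambda\,\tilde\mu(f)\tilde\mu(f')$ is symmetric, and is at least $\lambda\|f\|^2$ when $f'=f$. This proves the first claim.

Let $f$ be centred with $|f|\le2$, and put $f_1=f/(1-x)$. Then $\tilde\mu(f_1)=0$, so $(I-P)f_1=f$. For every $i$,
$$\sum_{j=0}^{i-1}\langle f,P^jf\rangle=\langle f,f_1\rangle-\langle f_1,(I-P)P^if_1\rangle\le\langle f,f_1\rangle\le4\int\frac{d\mu}{1-x}.\qquad∎$$

We now construct the pair of environments used in all the lower bounds. Fix $c'\in(0,1)$, and put $v_0=\lambda c'$ and $\beta_0=\lambda-v_0$. Choose $v_1$, $\beta_1$ and $\omega$ with
$$v_1>v_0,\qquad 0<\beta_1\le v_0/2,\qquad \eta:=1-\beta_0-v_1-2\beta_1>0,\qquad 0<\omega\le\eta^2/16 .$$
Take $s$, $\chi$ and $\sigma$ from Lemma 3 with $\varepsilon=\eta/(12\sqrt n)$. Let $\Sigma_\pm$ be $|\sigma|\pm\sigma$ plus a unit mass at $v_1+2\beta_1$. These are positive measures of mass at most $2$.

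The states are the numbers $v\in[v_0,v_1+2\beta_1]$ and one further state $*$. Define
$$x(*)=\lambda,\qquad x(v)=\beta_0+v,\qquad \mu_\pm(dv)=\omega\,\frac{x(v)}{1-x(v)}\,\Sigma_\pm(dv),$$
and put the remaining mass of $\mu_\pm$ on $*$. We have $\lambda\le x\le1-\eta$, and the numerical states have total mass at most $2\omega/\eta\le1/8$. By Lemma 4, the holding chains $(\mu_\pm,x)$ satisfy Assumptions 1 and 2 for $K\ge6/(1-\lambda)$.

**Lemma 5.** *Let the states of the records follow the holding chain $(\mu_\pm,x)$. In state $*$, let a record have a fixed law. In state $v$, let it be of type $0$, $1$ or $2$ with probabilities*
$$\beta_0/x(v),\qquad \beta_1/x(v),\qquad (v-\beta_1)/x(v),\tag{8}$$
*and let it have a fixed law given its type. Then the total variation distance between the two models is at most $1/2$ for $n$ records, and at most $n^{-1/2}$ for one record. Moreover*
$$|\mu_+(*)-\mu_-(*)|\le\frac\omega{\sqrt n},\qquad \Theta:=\int\frac{\beta_1}v\,(\mu_+-\mu_-)(dv)\ge\omega\Big(\frac{\beta_0\beta_1}{8v_0}\varepsilon^s-\frac1{\sqrt n}\Big).\tag{9}$$

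**Proof:** On the disc $|v|\le v_1$ we have $|x|\le1-\eta$, and so $|x/(1-x)|\le1/\eta$. By (7),
$$|\mu_+(*)-\mu_-(*)|\le2\omega\varepsilon/\eta.$$
Applying (7) to $x/\{(1-x)v\}$ gives
$$\Theta\ge2\omega\beta_1\Big\{\frac{\beta_0}{1-\beta_0}\,\frac{\varepsilon^s}{16v_0}-\frac{\varepsilon}{\eta v_1}\Big\}.$$
Since $2\beta_1\le v_1$, this proves (9).

Applying (7) also to $x$ shows that $|\Lambda_+-\Lambda_-|\le4\omega\varepsilon/\eta\le\eta\varepsilon$. Since $\Lambda_\pm\ge\eta$ and $\mu_\pm(*)\ge1/2$, the ratios $\Lambda_-/\Lambda_+$ and $\mu_+(*)/\mu_-(*)$ are within $\varepsilon$ of $1$.

Cut the sequence into blocks at the times when the state is redrawn. Reveal the cuts, and reveal which blocks are in state $*$. This can only increase the distance. The blocks are independent. The state of the first has law $\mu_\pm$, and the states of the others have law $\tilde\mu_\pm$. A block in state $*$ has the same law in both models.

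Consider a particular string of types containing $j_0$, $j_1$ and $j_2$ letters of the three kinds. A block in state $v$ spells this string with probability
$$\frac{1-x}{x}\,\beta_0^{j_0}\beta_1^{j_1}(v-\beta_1)^{j_2}.$$
The probability that a block has a numerical state and spells the string is therefore
$$\omega\,\beta_0^{j_0}\beta_1^{j_1}\,\Lambda_\pm^{-\iota}\int(1-x)^{\iota}(v-\beta_1)^{j_2}\,\Sigma_\pm(dv),$$
where $\iota=0$ for the first block and $\iota=1$ for the others.

The unit mass in $\Sigma_\pm$ makes each integral at least $\eta(v_1+\beta_1)^{j_2}$. By (7), the two integrals differ by at most $4\varepsilon(v_1+\beta_1)^{j_2}$. Hence the likelihood ratio of each block is everywhere within $6\varepsilon/\eta=1/(2\sqrt n)$ of $1$. This gives the claim for one record.

The $\chi^2$ divergence for $n$ blocks is at most $(1+1/(4n))^n-1<1$, so their total variation distance is at most $1/2$. These blocks contain the first $n$ records. ∎

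## Appendix C Proofs of results in Section 3

**Proof of Theorem 1:** Fix $t\in[0,b]$, and note that $\alpha\ge C_0\ge c$. By Lemma 2, the left side of (3) is bounded by $\binom Jm2^me^{(1-s)\tau J}\le B$ on the polydisc of radius $1/r$. Cauchy's inequality gives
$$|a_m(R_1,\dots,R_m)|\le B\,r^{R_1+\dots+R_m}.\tag{10}$$

*Step 1: the mean without the window.* Let $\zeta^\infty$ be $\zeta_1(t)$ without the restriction $i_m\le1+D$. Write $P_y=P[C_y]$. Condition on the first record and its state $Z$. The later claims follow the original chain started at $Z$.

Fix the positions of $m$ later claims in the untruncated sequence, and condition on the environment. The $j$th of these claims is recorded with $(Y,\delta)\in dy_j\times\{\nu_j\}$ with probability $C_{y_j}h_{y_j}^{\nu_j}\,dy_j$. Independently, each claim in the gap before it is counted in $R_j$ with probability $C_{y_j}$. Each function is evaluated at the state of the claim concerned.

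Thus gap $j$, together with its final claim, consists of $R_j+1$ runs. Each run has some number of factors $P(1-C_{y_j})$ followed by one factor $PC_{y_j}$. Summing over the length of a run gives $P_{y_j}$. The expected number of tuples $i_1<\dots<i_m$ with given counts $R_j$, indicators $\nu_j$ and levels in $dy_j$ is therefore
$$\big(P_{y_1}^{R_1+1}h_{y_1}^{\nu_1}\cdots P_{y_m}^{R_m+1}h_{y_m}^{\nu_m}\mathbf 1\big)(Z)\,dy .$$
This density is at most $\prod_j\bar h(y_j)$, so (10) allows us to exchange sums and integrals. Put
$$\Psi_k=u_{k_1}(rP_{y_1})\,h_{y_1}^{\nu_1}\cdots u_{k_m}(rP_{y_m})\,h_{y_m}^{\nu_m}\mathbf 1 .$$
By (3), $E\zeta^\infty$ equals the right side of (2) with $\prod_jh_{y_j}^{\nu_j}(Z)$ replaced by $\sum_{|k|\le J}\Psi_k(Z)$. This sum is empty when $m>J$.

*Step 2: the bias.* Let $\|\cdot\|_y$ be the norm of $L^2(C_y\mu)$. By Lemma 1, $rP_y$ is self-adjoint on this space, with spectrum in $[r\ell,r]\subset[\ell_s,1)$. Lemma 2 gives
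$$\|u_k(rP_y)\|_y\le4e^{-s\tau(k-1)},\qquad \sum_{k\ge1}u_k(rP_y)=I .$$
The norms $\|\cdot\|_y$ are equivalent, so the sum of $\Psi_k$ over all $k$ equals $\prod_jh_{y_j}^{\nu_j}$.

For $y<y'$, monotonicity of $G_z$ gives $C_y\le C_{y'}\exp\int_y^{y'}\bar h$. Hence $\|f\|_y\le\exp(\frac12\int_y^{y'}\bar h)\|f\|_{y'}$. These factors telescope along $y_1<\dots<y_m$, and we obtain
$$\|\Psi_k\|_{y_1}\le e^{H/2}\prod_{j=1}^m4e^{-s\tau(k_j-1)}\bar h(y_j).$$
The law of $Z$ has density $\alpha/\bar\alpha\le C_{y_1}/c^2$ with respect to $\mu$. Thus $E|\Psi_k(Z)|\le\|\Psi_k\|_{y_1}/c$.

Since $s\tau\ge1$, the factor $e^{(s\tau-1)(|k|-J)}$ is at least $1$ when $|k|>J$. Inserting it and summing over all $k$ gives
$$\sum_{|k|>J}\prod_{j=1}^m4e^{-s\tau(k_j-1)}\le e^{-(s\tau-1)J}\Big(\frac{4e^{s\tau}}{e-1}\Big)^m .$$
The sum over $\nu$ and the ordered integral contribute $(2H)^m/m!$. Therefore
$$|E\zeta^\infty-A(t)|\le\frac1c\exp\Big\{\frac H2-(s\tau-1)J+\frac{8He^{s\tau}}{e-1}\Big\}.$$
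Since $e^{s\tau}\ge e$, this is at most the first term of $\Delta$.

*Step 3: the window.* For a tuple in $\zeta^\infty$, let $n_j$ be the number of claims, recorded or not, strictly between records $i_{j-1}$ and $i_j$. A tuple that is missing from $\zeta_1(t)$ has $\sum_jn_j>D-J$. Only tuples with all levels at most $b$ contribute.

Given the environment and the selected claims, the intermediate claims are counted independently, each with probability at least $c$. The conditional mean of $r^{\sum R_j}$ is thus at most $e^{-c_r\sum n_j}$. By (10) and $1-e^{-c_r/2}\ge c_r/3$,
$$E|\zeta^\infty-\zeta_1(t)|\le B\sum_{m=1}^J\ \sum_{n_1+\dots+n_m>D-J}e^{-c_r\sum n_j}\le Be^{-c_r(D-J)/2}\sum_{m=1}^J\Big(\frac3{c_r}\Big)^m .$$
This is at most the second term of $\Delta$.

*Step 4: the variance.* Counting tuples gives $|\zeta_i(t)|\le B_1:=B(eD/J)^J$. Put $\zeta_i'=\zeta_i(t)/B_1$, which is a function of $V_i,\dots,V_{i+D}$.

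The states $Z_i^*$ of the records form a stationary chain with operator $P[\alpha]$ and law $\mu^*=\alpha\mu/\bar\alpha$. The records are independent given these states. Let $f$ and $f'$ be the centred versions of $E(\zeta_1'\mid Z^*_{D+1}=\cdot)$ and $E(\zeta_1'\mid Z_1^*=\cdot)$. Both are bounded by $2$. Since $P[\alpha]$ is a positive semidefinite operator, for $j\ge1$,
$$|\operatorname{Cov}(\zeta_1',\zeta'_{D+1+j})|=|\langle f,P[\alpha]^jf'\rangle_{\mu^*}|\le\tfrac12\langle f,P[\alpha]^jf\rangle_{\mu^*}+\tfrac12\langle f',P[\alpha]^jf'\rangle_{\mu^*}.$$
The functions $\alpha f$ and $\alpha f'$ are centred under $\mu$. By Lemma 1 and Assumption 2, the right side sums over $j$ to at most $4K/c$. Consequently
$$\operatorname{Var}\widehat A(t)\le B_1^2\,\frac{2D+1+8K/c}{n-D}\le16B_1^2\,\frac{D+K/c}n .$$
The square root of this bound is the third term of $\Delta$.

*Step 5: conclusion.* Steps 2–4 give $E|\widehat A(t)-A(t)|\le\Delta$. Since $A(0)\ge1$ and $A(t)=\bar F(t)A(0)$,
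$$|\widehat F(t)-F(t)|\le|\widehat A(t)-A(t)|+|\widehat A(0)-A(0)| .$$
This proves the first claim. The second follows from (6), because $\bar F\ge c$ on $[0,b]$. ∎

**Proof of Theorem 2:** *Upper bound.* Under (5) we have $\tau J=(\frac12+o(1))\log n$ and $e^{s\tau}\le\sqrt{\log n}$. The quantities $J$, $J\log(eD/J)$ and $J\log(8/c_r)$ are $O(J\log\tau)=o(\log n)$. Also $c_rD\ge c\tau\log n$. Hence $B=n^{(1-s)/2+o(1)}$, and
$$\sup_{\mathcal P}\Delta\le n^{-s/2+o(1)}\tag{11}$$
whenever $s$ stays bounded away from $0$. The choice $\ell_s=r\ell$ gives $s\to2\gamma$, and Theorem 1 applies.

*Lower bound: common part.* Use the construction before Lemma 5, with constants that do not depend on $n$. Take $c'\in(c,1)$ and $v_1\in(v_0,1-\beta_0)$. Then take $\beta_1$, and after it $\omega$, so small that in addition
$$c'(1-\beta_1/v_0)^2\ge c,\qquad (1-c)(1-4\omega/\eta)\ge u_0 .$$
As $c'\downarrow c$ and $v_1\uparrow1-\beta_0$, we have $v_0/v_1\to\ell$, and so $s\to2\gamma$. It therefore suffices to prove a lower bound of order $n^{-s/2}$.

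Let $F^{(1)}$ be uniform on $(b/3,2b/3)$, and let $F^{(2)}$ be the standard exponential law shifted by $b$. In state $*$, take $T=0$, $S=\infty$ and loss law $(1-c)F^{(1)}+cF^{(2)}$. In state $v$, take the loss law
$$F_v=\frac{\beta_1}vF^{(1)}+\Big(1-\frac{\beta_1}v\Big)F^{(2)}.\tag{12}$$

In both constructions below, the numerical states have mass at most $4\omega/\eta$. Hence $F_\pm=\theta_\pm F^{(1)}+(1-\theta_\pm)F^{(2)}$, where $\theta_\pm=F_\pm(b)\ge u_0$. If $\theta_+\ge\theta_-$, then $\bar F_+\le\bar F_-$ everywhere, and integration over $(2b/3,b)$ gives
$$M_\phi^b(F_-)-M_\phi^b(F_+)\ge\frac b3\,\phi(u_0)(\theta_+-\theta_-).$$
In view of the two point bound, it remains to define two models in $\mathcal P$ that are covered by Lemma 5 and have $\theta_+-\theta_-$ at least a constant multiple of $n^{-s/2}$.

*Censoring only.* Let the environment be the holding chain $(\mu_\pm,x)$, and let $T=0$. In state $v$, let $S$ be uniform on $(0,b/3)$ with probability $\beta_0/x(v)$, and infinite otherwise. A record is of type $0$ if it is censored. Otherwise it is of type $1$ or $2$ according to the component of (12). The type probabilities are (8).

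For $y\le b$ we have $C_y(*)\ge c$ and
$$C_y(v)\ge\frac{v-\beta_1}{x(v)}\ge c'\Big(1-\frac{\beta_1}{v_0}\Big)\ge c.$$
The conditional density of $Y$ on $[0,b]$ is at most $3/b$, so we may take $\bar h=3/(bc)$. Thus both models lie in $\mathcal P$. Finally,
$$\theta_+-\theta_-=\Theta+(1-c)\{\mu_+(*)-\mu_-(*)\}.$$
By (9) and $s<1$, this has the required size.

*Truncation only.* Let $S=\infty$. In state $v$, let $T=0$ with probability $(v-\beta_1)/(x-\beta_1)$, and otherwise let $T$ be uniform on $(2b/3,b)$. A record is of type $0$ if $T>0$, in which case its loss comes from $F^{(2)}$. Otherwise it is of type $1$ or $2$ according to the component of (12).

A claim yields the three types with probabilities $\beta_0$, $\beta_1$ and $v-\beta_1$, each multiplied by $(v-\beta_1)/\{v(x-\beta_1)\}$. So the records again satisfy (8), and
$$\frac1{\alpha(v)}=1+\frac{\beta_0\beta_1}{x(v)(v-\beta_1)}\le2,\qquad \alpha(*)=1 .$$

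Let the environment be the holding chain $(\mu'_\pm,x')$, where $\mu'_\pm=\bar\alpha_\pm\mu_\pm/\alpha$, the constant $\bar\alpha_\pm$ normalizes this law, and $1/x'-1=\alpha(1/x-1)$. After a record, another record occurs before the next redraw with probability $\alpha x'/(1-x'+\alpha x')=x$. Otherwise the state of the next record is independent of the past. The recorded states have stationary law $\mu_\pm$, so they form the holding chain $(\mu_\pm,x)$. Thus Lemma 5 applies.

We have $x'\ge x\ge\lambda$, $1-x'\ge\eta/2$ and $\mu'_\pm\le2\mu_\pm$. Hence
$$\int(1-x')^{-1}d\mu_\pm'\le(1-\lambda)^{-1}+8\omega/\eta^2,$$
and Lemma 4 gives Assumptions 1 and 2. Also $C_y(v)\ge c'(1-\beta_1/v_0)^2\ge c$, and $\bar h=3/(bc)$ is again an envelope. Both models lie in $\mathcal P$.

Every loss above $b$ is recorded, so $1-\theta_\pm=\bar\alpha_\pm\Pr_\pm(Y_1>b)$. The two probabilities are at least $c/2$ and differ by at most $n^{-1/2}$. By (7),
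$$\frac1{\bar\alpha_+}-\frac1{\bar\alpha_-}=2\omega\beta_0\beta_1\int\frac{\sigma(dv)}{(1-x)(v-\beta_1)}=\frac{2\omega\beta_0\beta_1\,\chi(\beta_1)}{1-\beta_0-\beta_1}+O(n^{-1/2}).$$
Since $\chi(\beta_1)\ge\chi(0)=\varepsilon^s/(16v_0)$ and $\bar\alpha_\pm\in[1/2,1]$, the difference $\theta_+-\theta_-$ has the required size. ∎

**Proof of Corollary 1:** For each $s\in\{1/N,\dots,(N-1)/N\}$, compute (4) with the tuning (5). Let $I_s$ be the set of points of $[0,b]$ within $n^{-s/2+1/(2N)}$ of this estimate. Take the largest $s$ for which $\bigcap_{s'\le s}I_{s'}$ is nonempty, and let $\widetilde M$ be the midpoint of that intersection.

If no grid point is below $2\gamma$, then $\gamma<1/N$ and the claim is trivial. Otherwise let $s^*$ be the largest such point, so that $s^*\ge2\gamma-1/N$. For large $n$, every grid point $s\le s^*$ satisfies $\ell_s\le r\ell$. By Theorem 1, (11) and Markov's inequality, all the corresponding intervals contain $M_\phi^b$ with probability tending to one, uniformly over $\mathcal P$. On this event both $\widetilde M$ and $M^b_\phi$ lie in $I_{s^*}$, whose length is at most $2n^{-\gamma+1/N}$. ∎

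**Proof of Theorem 3:** We use the identity $\int_t^\infty Q=Q(t)^{1-\xi}/(1-\xi)$, and take $n$ large throughout.

*Upper bound.* Let
$$J=\lceil82\log\log n\rceil,\qquad s=\frac{8J}{\log n},\qquad \tau=\frac2s,\qquad r=\frac12,\qquad D=\lceil\log^3n\rceil .$$
Put $c=2s^2/\lambda$, and define $b$ by $Q(b)^\kappa=Kc$. Then $b\to\infty$. Assumption 4 implies Assumption 3 with this $c$ and $H=\log\{1/(Kc)\}\le2\log\log n$. Moreover $r\ell\ge c\lambda/2=s^2\ge\ell_s$, and $b\le1/Q(b)\le1/c\le\log^2n$.

We have $s\tau=2$, $\tau J=\frac14\log n$ and $c_rD/2\ge J^2\log n$. The factors $4^J$, $(8/c_r)^J$ and $(eD/J)^J$ are $n^{o(1)}$. Theorem 1 therefore gives
$$E|\widehat M-M_\phi^b|\le2(\log n)^{6-82+10e^2}+n^{-1/4+o(1)}=O\{(\log n)^{-2}\}.$$
The omitted tail satisfies
$$0\le M_\phi-M^b_\phi\le\frac{K\|\phi\|_\infty}{1-\xi}\,Q(b)^{1-\xi}=O\big(s^{2(1-\xi)/\kappa}\big).$$
Since $2(1-\xi)/\kappa<2$, the upper bound follows.

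*Lower bound.* Let $c'=(\log n)^{-2}$. Define $b$ and $b'$ by $Q(b)^\kappa=c'$ and $Q(b')=Q(b)/2$. Use the holding chains $(\mu_\pm,x)$ with
$$v_1=(1-\lambda)/2,\qquad\beta_1=v_0/2,\qquad\omega=\eta^2Q(b)/16 ,$$
for which $\eta=(1-\lambda)/2$.

Let $T=0$. In state $*$, take $S=\infty$ and loss survival function $Q$. Let $F^{(1)}$ and $F^{(2)}$ be this loss law conditioned on $(b,b')$ and on $(b',\infty)$. In state $v$, take the loss law (12). With probability $\beta_0/x(v)$, let $S$ follow the law with survival function $Q^\kappa$ conditioned on $(0,b)$, and otherwise let $S=\infty$. With types defined as in the censoring construction above, Lemma 5 applies.

We check Assumption 4. In state $v$, the hazard of $Y$ is bounded on three ranges.

- On $(0,b)$, the inequality $\beta_0/x\le1-c'$ shows that $Y$ has density at most $-(Q^\kappa)'$ and survival function at least $Q^\kappa$.
- On $(b,b')$, the inequality $\beta_1/v\le1/2$ shows that, given $Y>b$, the density is at most $-Q'/Q(b)$ and the survival function is at least $Q/Q(b)$.
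- Beyond $b'$, the hazard is that of $Q$.

So the hazard is at most $\kappa/(1+\xi y)$ everywhere, as it is in state $*$. The numerical states have mass at most $Q(b)/2$, and $\bar F_v\le\bar F^{(2)}\le2Q/Q(b)$. Hence $\bar F_\pm\le2Q$, and both models lie in $\mathcal P_\infty$.

The two loss distributions satisfy
$$\bar F_--\bar F_+=\Theta\,(\bar F^{(2)}-\bar F^{(1)})+\{\mu_+(*)-\mu_-(*)\}(\bar F^{(2)}-Q).$$
The exponent $s$ of Lemma 3 is now at most $\frac4\pi\sqrt{v_0/v_1}=O(1/\log n)$. So $\varepsilon^s$ is bounded below, and by (9), $\Theta$ is at least a constant multiple of $\omega$.

The function $\bar F^{(2)}-\bar F^{(1)}$ is nonnegative and vanishes below $b$. Its integral is at least $\int_{b'}^\infty Q/Q(b')\ge Q(b)^{-\xi}$. Also $\int|\bar F^{(2)}-Q|=O(1/Q(b))=O(\log^2n)$.

The difference quotient of $g$ between $\bar F_+(t)$ and $\bar F_-(t)$ lies in $[0,\|\phi\|_\infty]$. For $t\ge b$ it is at least $1/2$, because $\phi(1-)\ge1$ and $\bar F_\pm(b)\to0$. Therefore
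$$M_\phi(F_-)-M_\phi(F_+)\ge\tfrac12\Theta\,Q(b)^{-\xi}-O(\omega n^{-1/2}\log^2n).$$
This is at least a constant multiple of $Q(b)^{1-\xi}=(\log n)^{-2(1-\xi)/\kappa}$. The two point bound completes the proof. ∎

## References

Abbring, J.H., van den Berg, G.J.: The identifiability of the mixed proportional hazards competing risks model. J. R. Stat. Soc. B **65**, 701–710 (2003)

Abraham, K., Gassiat, E., Naulet, Z.: Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293 (2023)

Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Banking Finance **26**, 1505–1518 (2002)

Ahlfors, L.V.: Conformal Invariants. McGraw-Hill, New York (1973)

Alexandrovich, G., Holzmann, H., Leister, A.: Nonparametric identification and maximum likelihood estimation for hidden Markov models. Biometrika **103**, 423–434 (2016)

Biswas, S., Sen, R.: Estimation of spectral risk measure for left truncated and right censored data. arXiv:2402.14322 (2024)

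De Castro, Y., Gassiat, E., Lacour, C.: Minimax adaptive estimation of nonparametric hidden Markov models. J. Mach. Learn. Res. **17** (2016)

Gassiat, E., Cleynen, A., Robin, S.: Inference in finite state space non parametric hidden Markov models and applications. Stat. Comput. **26**, 61–71 (2016)

Gassiat, E., Le Corff, S., Lehéricy, L.: Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. J. Mach. Learn. Res. **21** (2020)

Gill, R.D., Johansen, S.: A survey of product-integration with a view toward application in survival analysis. Ann. Statist. **18**, 1501–1555 (1990)

Heckman, J.J., Honoré, B.E.: The identifiability of the competing risks model. Biometrika **76**, 325–330 (1989)

Jacobs, P.A., Lewis, P.A.W.: Discrete time series generated by mixtures. I. J. R. Stat. Soc. B **40**, 94–105 (1978)

Liang, H., Li, D., Miao, T.: Conditional quantile estimation with truncated, censored and dependent data. Chin. Ann. Math. B **36**, 969–990 (2015)

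Neveu, J.: Potentiel markovien récurrent des chaînes de Harris. Ann. Inst. Fourier **22**, 85–130 (1972)

Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. In: Conference on Learning Theory (2017)

Proximal survival analysis for dependent left truncation. arXiv:2512.21283 (2025)

Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. **4**, 240–243 (1963)

Tsai, W.-Y., Jewell, N.P., Wang, M.-C.: A note on the product-limit estimator under right censoring and left truncation. Biometrika **74**, 883–886 (1987)

Tsiatis, A.: A nonidentifiability aspect of the problem of competing risks. Proc. Natl. Acad. Sci. USA **72**, 20–22 (1975)

Ying, A.: Proximal survival analysis to handle dependent right censoring. J. R. Stat. Soc. B **86** (2024). arXiv:2208.07014

Zheng, M., Klein, J.P.: Estimates of marginal survival for dependent competing risks based on an assumed copula. Biometrika **82**, 127–138 (1995)
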